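# Sharp Distortion Thresholds for the Known Sample Attack on Data-Independent Perturbations

Claude

*Autonomous unpublished manuscript*

**Abstract.** Liu, Giannella and Kargupta showed how an attacker holding a sample from the data distribution can undo a secret rotation by principal component analysis (PCA). They proposed looking for a remedy among random maps that preserve distances with high probability. We determine how much such maps can hide. We consider all maps of unit vectors in $\mathbb R^n$, linear or not, that are drawn independently of the data and preserve each distance within a factor $D$ with probability $1-e^{-\ell}$, where $\ell\le n$ and $\ell\to\infty$.

There are explicit constants $D_1=1$, $D_3=2$, $D_5\approx2.72,\ldots$, indexed by the odd integers. For $D_j<D<D_{j+2}$, the critical strength of the population structure, measured by the inner products between independent records, is $\ell^{-1/j}$. Well above this level, every map has a distribution on which PCA of $m\ge\ell\log\ell$ released records reveals a private attribute of almost all of them. Well below it, a single map hides every binary attribute of a record under every distribution. This second statement assumes $m\le\ell^2$ or $\ell\log n+\log m=o(n)$, and for $j=1$ also $\ell=o(\sqrt n)$.

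## 1 Introduction

Organizations often want an outside party to search or mine records that they cannot disclose. Data perturbation addresses this by releasing a transformed copy of the records. Distance preserving transformations are attractive for the purpose, since nearest neighbor search and clustering run on the release without modification [2, 3].

Liu, Giannella and Kargupta [1] examined these transformations from the attacker's side. Their *known sample attack* needs no private record, only an independent sample from the same population. A rotation carries the principal components of the population to those of the release, and matching the two exposes the data. Their paper closes by proposing that the owner settle for preserving distances with high probability, and use the resulting freedom to destroy the covariance on which the attack relies. It suggests random projection and leaves the study of such randomized transformations open.

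The argument given there for random projection averages the covariance over the random matrix $R$. A release uses a single $R$, however, so a covariance $\Sigma$ becomes $R\Sigma R'$ and is not destroyed. The underlying question remains. *Can some other randomized map, possibly nonlinear, preserve distances and defeat the known sample attack? How much accuracy must be given up?*

We answer this question for maps drawn independently of the data, in the asymptotic ranges specified in Theorem 1. The answer changes in jumps as the permitted distortion $D$ grows.

- For $D<2$, every map has a substantial linear part. On Gaussian factor models with weak factors above the noise level, the leading principal component scores of the release are asymptotically those of the private data.
- Just above $D=2$, the owner can take a random projection of $x\otimes x\otimes x$. The strength of the structure that she can hide rises from $\ell^{-1}$ to $\ell^{-1/3}$, and this protection holds against every attack.
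- No map improves on that exponent until $D_5\approx2.72$, where it becomes $1/5$, and so on through the odd integers.

One attack, PCA after the removal of outliers, gives the matching bound in every range. It needs no knowledge of the map beyond $D$.

Section 2 describes the transformations and the attacker, and states the main theorem. Section 3 analyzes the attack and Section 4 the remedy. Section 5 discusses related work, and Section 6 concludes with the cases left open.

## 2 Approximately Distance Preserving Transformations

Vectors are columns, and $M'$ is the transpose of $M$. We write $\|\cdot\|$ for the Euclidean or operator norm and $\|\cdot\|_F$ for the Frobenius norm. Records lie on the unit sphere $\mathbb S\subset\mathbb R^n$, and $\hat g=g/\|g\|$. Limits are taken as $n\to\infty$, with $\ell\le n$ and $\ell\to\infty$. Constants $c,C>0$ may depend on parameters declared fixed. The symbols $o_P$ and $O_P$ refer to convergence and boundedness in probability.

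**Definition 1.** A *$(D,\ell)$-perturbation* is a jointly measurable random map $T:\mathbb S\to\mathbb R^N$, drawn independently of the data, such that for all $x,\tilde x\in\mathbb S$,
$$\Pr\big[\,\|x-\tilde x\|\le\|T(x)-T(\tilde x)\|\le D\|x-\tilde x\|\,\big]\ge1-e^{-\ell}.$$

The output dimension $N$ and the size of the secret key are unrestricted. Every random map with distortion $D$ on the whole sphere qualifies with $\ell=n$. For fixed $D>1$, so does a rescaled Gaussian projection with $C\ell$ rows, at reliability $\ell$.

### 2.1 Privacy Application Scenarios

The owner holds records $X=[x_1,\ldots,x_m]$ and releases $y_i=T(x_i)$. We have in mind the two scenarios of [1].

**Census scenario:** The release is published. If $\ell\ge3\log m$, all distances in the dataset are preserved within $D$ with probability at least $1-1/m$.

**Storage outsourcing scenario:** A server stores the release and answers transformed similarity queries. Here the map must be fixed before the records and queries are known, and a large $\ell$ is desirable.

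### 2.2 Prior Knowledge

Each record $x$ has a private attribute $h\in\{0,1\}$, which may be any function of $x$ or any variable correlated with it. The pairs $(x_i,h_i)$ are independent draws from one distribution. The attacker sees the release and wants the $h_i$.

**Known sample:** The attacker has $p$ further independent pairs. Our attack needs only $p\to\infty$.

**Full knowledge:** The attacker knows the distribution, and knows every record other than her target together with its image. Our remedy withstands this attacker.

We measure the structure in a population by the size of the inner products between its members.

**Definition 2.** A distribution on $\mathbb S$ is *$\lambda$-diffuse* if two independent draws satisfy
$$\big(\mathbb E|\langle x,\tilde x\rangle|^q\big)^{1/q}\le\lambda+K\sqrt{q/n}\qquad\text{for all }q\ge1.$$

Here $K$ is any fixed constant at least as large as the absolute constant $K_0$ of Lemma 1. The second term is present even for uniformly distributed records. Lemma 1 shows that bounded latent factors accounting for a fraction $\nu$ of the squared length give $\lambda=O(\nu)$.

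### 2.3 The Distortion Thresholds

Let $\psi_k(t)=1+t+\cdots+t^{k-1}$. For odd $j$ define
$$c_j=\min_{-1\le t\le1}\psi_j(t),\qquad D_j=\sqrt{j/c_j}.$$
We have $\psi_j\ge1$ on $[0,1]$ and $\psi_j(-a)=(1+a^j)/(1+a)$. Hence $c_j$ lies in $(1/2,1]$ and decreases with $j$, so $D_j$ increases and $\sqrt j\le D_j<\sqrt{2j}$. The first values are
$$D_1=1,\qquad D_3=2,\qquad D_5\approx2.72,\qquad D_7\approx3.32.$$

**Theorem 1.** *Fix an odd $j\ge1$ and $D$ with $D_j<D<D_{j+2}$.*

*(a) Suppose $\ell\lambda^j\to\infty$ and $m\ge\ell\log\ell$. For every $(D,\ell)$-perturbation there is a $\lambda$-diffuse distribution, with an attribute of frequency $1/3$, on which the known sample attack of Algorithm 1 succeeds. That is, with probability $1-o(1)$ it recovers the attribute of all but $o(m)$ records.*

*(b) Suppose $\ell\lambda^j\to0$, and if $j=1$ suppose also $\ell=o(\sqrt n)$. Assume either*
$$\text{(I) }\ m\le\ell^2\qquad\text{or}\qquad\text{(II) }\ \ell\log n+\log m=o(n).$$
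*There is a $(D,\ell)$-perturbation with $N=O(\ell)$ that has the following property, uniformly over $\lambda$-diffuse distributions and attributes. No attacker, even with full knowledge, guesses the attribute of a given record with probability greater than*
$$\max\{\Pr[h=0],\Pr[h=1]\}+o(1).$$
*If $\ell=n$, then with probability at least $1-e^{-n}$ this map preserves all distances on $\mathbb S$ within $D$ simultaneously.*

## 3 Known Sample Attack

We show that an arbitrary perturbation keeps some of its variance in degrees at most $j$, and that it adds noise of variance only $O(1/\ell)$ in each direction. A factor of strength $\nu$ then leaves a signal of order at least $\nu^j$, which PCA finds when $\nu^j\gg1/\ell$.

### 3.1 Preliminaries

Let $\gamma=N(0,I_n/n)$ and $z\sim\gamma$. Anderson's inequality and the chi-square tail bounds give an absolute $c_0\in(0,1]$ such that, for all $\mu\in\mathbb R^n$ and $\sigma\in[3/4,1]$,
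$$\Pr[\|\mu+\sigma z\|<1/2]\le e^{-c_0n},\qquad\Pr[\|z\|>\sqrt2]\le e^{-c_0n}.\tag{1}$$
We call $z,\tilde z$ *$\rho$-correlated* if $\tilde z=\rho z+\sqrt{1-\rho^2}\,z_0$ for an independent $z_0\sim\gamma$. We use three published inequalities.

**Reverse hypercontractivity** [4, 5]. If $z,\tilde z$ are $(1-\theta)$-correlated and $0<\theta\le1$, then for measurable sets $E,\tilde E$,
$$\Pr[z\in E,\ \tilde z\in\tilde E]\ge\big(\gamma(E)\gamma(\tilde E)\big)^{1/\theta}.\tag{2}$$

**Anti-concentration** [6]. A nonzero polynomial $Q$ of degree at most $k$ in Gaussian variables satisfies, for all $\tau>0$,
$$\Pr\big[|Q|\le\tau\,\mathbb E|Q|\big]\le Ck\tau^{1/k}.\tag{3}$$

**Sample second moments** ([7, Theorem 3.1], after rescaling). For $m\ge2$ i.i.d. vectors with $\|\eta_i\|\le R$, in any dimension,
$$\mathbb E\Big\|\sum_i\eta_i\eta_i'\Big\|\le C\big(m\|\mathbb E\,\eta_1\eta_1'\|+R^2\log m\big).\tag{4}$$

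**The factor model.** Fix $r$ and the law of a latent vector $\xi\in\mathbb R^r$ with $\|\xi\|\le1$. An $n\times r$ loading matrix $B$ and a strength $\nu\le1/16$ define a population by
$$x=\hat g,\qquad g=\sqrt\nu\,B\xi+\sqrt{1-\nu\|\xi\|^2}\;z,\tag{5}$$
with $\xi$ and $z$ independent. We draw the columns of $B$ once, independently from $\gamma$ and independently of $T$. Our conclusions therefore hold for all loadings outside a set of probability $o(1)$.

**Lemma 1.** *If $\|B\|\le2$, the population (5) is $16\nu$-diffuse, with an absolute constant $K_0$ in place of $K$.*

*Proof.* The case $q>n$ is trivial, so let $q\le n$. Write $\mu=\sqrt\nu B\xi$, so that $\|\mu\|^2\le4\nu$. By (1), outside an event of probability at most $2e^{-c_0n}$,
$$|\langle x,\tilde x\rangle|\le4|\langle g,\tilde g\rangle|\le16\nu+4\big(|\langle\mu,\tilde z\rangle|+|\langle z,\tilde\mu\rangle|+|\langle z,\tilde z\rangle|\big).$$
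The last three inner products have $L^q$ norm $O(\sqrt{q/n})$. So does the indicator of the exceptional event. ∎

### 3.2 The Structure of an Arbitrary Perturbation

Let $T$ be a $(D,\ell)$-perturbation, and fix $x_*\in\mathbb S$. Define $F(g)=T(\hat g)-T(x_*)$ if this vector has norm at most $2D$, and $F(g)=0$ otherwise. For any fixed nonzero $g,\tilde g$, with directions $x,\tilde x$, we have with probability at least $1-3e^{-\ell}$
$$F(g)-F(\tilde g)=T(x)-T(\tilde x),\qquad\|x-\tilde x\|\le\|F(g)-F(\tilde g)\|\le D\|x-\tilde x\|.\tag{6}$$
The same holds for any random pair independent of $T$.

Expand $F=\sum_{k\ge0}F_k$ into its Hermite components in $L^2(\gamma)$, and put $w_k=\mathbb E_g\|F_k(g)\|^2$. These weights depend on $T$, and their sum is at most $4D^2$. Mehler's formula reads
$$\mathbb E_zF\big(\rho g+\sqrt{1-\rho^2}\,z\big)=\sum_k\rho^kF_k(g).\tag{7}$$

**Lemma 2.** *If $j$ is odd and $D<D_{j+2}$, there is a constant $w>0$ such that $\Pr[w_1+\cdots+w_j\ge w]\to1$.*

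*Proof.* Fix $\rho\in(-1,1)$ and let $g,\tilde g\sim\gamma$ be $\rho$-correlated. By (7),
$$\mathbb E_{g,\tilde g}\|F(g)-F(\tilde g)\|^2=2(1-\rho)\sum_{k\ge1}w_k\psi_k(\rho).$$
The mean squared distance between their directions tends to $2(1-\rho)$. By Markov's inequality, the conditional probability given $T$ that (6) fails is $o_P(1)$. Since $F$ is bounded,
$$1-o_P(1)\le\sum_{k\ge1}w_k\psi_k(\rho)\le D^2+o_P(1).\tag{8}$$

We apply (8) at one negative correlation and at one close to $1$. Let $d=j+2$. The polynomial $\psi_d$ attains its minimum over $[-1,1]$ at some point $-a\in(-1,0)$. Differentiating $(1-t)\psi_d(t)=1-t^d$ there gives $\psi_d(-a)=da^{d-1}$. Thus $a^{d-1}=D_d^{-2}$.

Removing the last term of $\psi_d$ gives $\psi_{d-1}(-a)=(d-1)a^{d-1}$. For $k>d$,
$$\psi_k(-a)-\psi_d(-a)=\frac{-a^d-(-a)^k}{1+a}\le0.$$
Consequently, for every $k>j$ and every $\rho\in(0,1)$,
$$\psi_k(-a)\le\frac{\min(k,d)}{D_d^2}\le\frac{\psi_k(\rho)}{\rho^dD_d^2}.$$
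For $k\le j$ we use $\psi_k(-a)\le1$. Fix $\rho<1$ with $\rho^dD_d^2>D^2$. The lower bound of (8) at $-a$ and the upper bound at $\rho$ give
$$1-o_P(1)\le w_1+\cdots+w_j+\frac{D^2+o_P(1)}{\rho^dD_d^2}.$$
The lemma follows. ∎

The identity for $\psi_{d-1}(-a)$ explains why only odd exponents occur. An even degree already requires at least the distortion of the next odd degree.

A perturbation need not be Lipschitz, or even continuous. The next lemma shows that it concentrates nevertheless.

**Lemma 3.** *For every $\mu\in\mathbb R^n$ and $\sigma\in[3/4,1]$,*
$$\mathbb E_T\|\mathrm{Cov}_z\,F(\mu+\sigma z)\|\le C/\ell,$$
*where $C$ depends only on $D$.*

*Proof.* Let $z,\tilde z$ be $(1-\theta)$-correlated. By (1), except with probability $2e^{-c_0n}$, we have $\|z-\tilde z\|\le2\sqrt\theta$ and $\|\mu+\sigma z\|\ge1/2$. The directions of $\mu+\sigma z$ and $\mu+\sigma\tilde z$ are then within $8\sqrt\theta$ of each other. With $b=c_0/2$, (6) yields
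$$\Pr\big[\|F(\mu+\sigma z)-F(\mu+\sigma\tilde z)\|>8D\sqrt\theta\,\big]\le5e^{-2b\ell}.$$
Set $\theta_i=2i/(b\ell)$ for $1\le i\le I=\lfloor b\ell/2\rfloor$. Call $T$ *good* if, at every $\theta_i$, the conditional probability of this event given $T$ is at most $e^{-b\ell}$. By Markov's inequality and a union bound, $T$ is good except with probability $5\ell e^{-b\ell}$.

Fix a good $T$ and a unit vector $u$. Let $f(z)=\langle u,F(\mu+\sigma z)\rangle$, and let $f_0$ be a median of $f$. Apply (2) to
$$E=\{f\le f_0\},\qquad\tilde E=\{f>f_0+8D\sqrt{\theta_i}\}.$$
This gives $(\gamma(\tilde E)/2)^{1/\theta_i}\le e^{-b\ell}$, that is, $\gamma(\tilde E)\le2e^{-2i}$. The lower tail is handled in the same way, so
$$\Pr_z\Big[(f-f_0)^2>\frac{128D^2i}{b\ell}\Big]\le4e^{-2i}\qquad(1\le i\le I).$$
For large $\ell$ we also have $|f-f_0|\le4D\le8D\sqrt{\theta_I}$ everywhere. Summing the tails gives $\mathrm{Var}\,f\le256D^2/(b\ell)$, and this holds for every $u$. The maps that are not good contribute at most $20D^2\ell e^{-b\ell}$ to the expectation. ∎

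### 3.3 PCA Attack Algorithm

Let $H=I_m-\mathbf 1\mathbf 1'/m$ be the centering matrix.

> **Algorithm 1** Trimmed PCA attack
>
> **Inputs:** the release $y_1,\ldots,y_m$, the bound $D$, and a known sample.
>
> **Outputs:** estimates of $h_1,\ldots,h_m$.
>
> 1. Set $u_i=y_i-y_1$ if $\|y_i-y_1\|\le2D$, and $u_i=0$ otherwise.
> 2. Form $Z=[u_1,\ldots,u_m]H$ and compute its leading right singular vector $v$.
> 3. Split the records by the sign of $v_i$. Give the smaller group the value of $h$ that is rarer in the sample, and give the larger group the other value.

In model (5), let $G(\xi)=\mathbb E_zF(g)$ be the mean image of a record with latent vector $\xi$. For $\xi\ne0$, the vector $B\xi/\|\xi\|$ has law $\gamma$, and (7) gives
$$G(\xi)=\sum_{k\ge0}\big(\sqrt\nu\,\|\xi\|\big)^kF_k\big(B\xi/\|\xi\|\big).\tag{9}$$
Also $G(0)=F_0$. Put $\mathbf G=[G(\xi_1),\ldots,G(\xi_m)]$.

**Lemma 4.** *If $m\ge\ell\log\ell$, then $\mathbb E\|Z-\mathbf GH\|^2\le Cm/\ell$.*

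*Proof.* By (6), $u_i=F(g_i)-F(g_1)$ except with probability $3e^{-\ell}$. Both sides are bounded, and $H$ removes the common term $F(g_1)$. Hence
$$\mathbb E\big\|Z-[F(g_1),\ldots,F(g_m)]H\big\|_F^2\le Cme^{-\ell}.\tag{10}$$
Given $T$ and $B$, the vectors $\eta_i=F(g_i)-G(\xi_i)$ are i.i.d. with norm at most $4D$. Their second moment matrix is the average over $\xi$ of $\mathrm{Cov}_zF(g)$. By Lemma 3 and convexity, its expected norm is at most $C/\ell$. Now apply (4), noting that $\log m\le2m/\ell$. ∎

### 3.4 Effectiveness

First take two subpopulations. Let $r=2$ and $\Pr[h=1]=1/3$. Put $\xi=e_1$ when $h=1$ and $\xi=e_2$ when $h=0$.

**Theorem 2.** *Let $j$ be odd and $D<D_{j+2}$. Suppose $\nu\to0$, $\ell\nu^j\to\infty$, $m\ge\ell\log\ell$ and $p\to\infty$. For every $(D,\ell)$-perturbation, Algorithm 1 makes $o_P(m)$ errors in this two-population model.*

*Proof.* Let $b_1,b_2$ be the columns of $B$. By (9), the difference between the two mean images is
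$$\Delta=G(e_1)-G(e_2)=\sum_{k\ge1}\nu^{k/2}\big(F_k(b_1)-F_k(b_2)\big).$$
Let $\Delta_{\rm low}$ be the sum of the terms with $k\le j$. Condition on a map $T$ with $w_1+\cdots+w_j\ge w$, as provided by Lemma 2. Then $\|\Delta_{\rm low}\|^2$ is a polynomial of degree at most $2j$ in the entries of $B$, with mean
$$2\sum_{k=1}^j\nu^kw_k\ge2w\nu^j.$$
By (3), it is below $2\tau w\nu^j$ with probability at most $C\tau^{1/(2j)}$. On the other hand,
$$\mathbb E_B\|\Delta-\Delta_{\rm low}\|^2\le8D^2\nu^{j+1}=o(\nu^j).$$
Therefore $\nu^j/\|\Delta\|^2=O_P(1)$, and $\ell\|\Delta\|^2\to\infty$ in probability.

Write $\mathbf h=(h_1,\ldots,h_m)'$. The matrix $\mathbf GH=\Delta(H\mathbf h)'$ has rank one, and $\|H\mathbf h\|^2=(2/9+o_P(1))m$. Lemma 4 gives $\|Z-\mathbf GH\|/\|\mathbf GH\|=o_P(1)$. By Wedin's perturbation theorem [8], $v$ is within $o_P(1)$ of $\pm H\mathbf h/\|H\mathbf h\|$.

With probability $1-o(1)$, every entry of $H\mathbf h/\|H\mathbf h\|$ has magnitude at least $1/(2\sqrt m)$, and its sign determines $h_i$. So step 3 separates the subpopulations with $o_P(m)$ errors. With probability $1-o(1)$, the value $h=1$ is the rarer one both in the sample and in the data, so the groups are named correctly. ∎

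*Proof of Theorem 1(a).* Apply Theorem 2 with $\nu=\min(\lambda/16,\ \ell^{-1/(2j)})$. Since $\Pr[\|B\|\le2]\to1$, we can fix a loading matrix with $\|B\|\le2$ for which the conclusion still holds. Its population is $\lambda$-diffuse by Lemma 1. ∎

Below distortion 2, the principal component scores of all the factors survive.

**Theorem 3.** *Let $D<2$. In model (5), suppose $\mathrm{Cov}\,\xi$ has $r$ distinct positive eigenvalues, $\nu\to0$, $\ell\nu\to\infty$ and $m\ge\ell\log\ell$. For every $(D,\ell)$-perturbation, each of the first $r$ right singular vectors of $Z$ is, up to sign, within $o_P(1)$ of the corresponding vector for $XH$.*

*Proof.* Write $F_1(g)=Lg$. By (9),
$$G(\xi)=F_0+\sqrt\nu\,LB\xi+R(\xi),\qquad\mathbb E_B\|R(\xi)\|^2\le4D^2\nu^2.$$
With $\Xi=[\xi_1,\ldots,\xi_m]$, Lemma 4 then gives
$$\|Z-\sqrt\nu\,LB\,\Xi H\|=O_P\big(\nu\sqrt m+\sqrt{m/\ell}\big)=o_P(\sqrt{m\nu}).$$
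Given $T$, the columns of $LB$ are independent $N(0,\Lambda)$ vectors, where $\Lambda=LL'/n$. We have $\mathrm{tr}\,\Lambda=w_1$, and $w_1\ge w$ with probability $1-o(1)$ by Lemma 2. Also $\Lambda\preceq\mathrm{Cov}_zF(z)$, so $\|\Lambda\|=O_P(1/\ell)$ by Lemma 3.

The matrix $(LB)'LB$ has conditional mean $w_1I_r$. Its entries have conditional variance at most $2\,\mathrm{tr}\,\Lambda^2=o_P(1)$. It follows that, in operator norm,
$$\frac{Z'Z}{m\nu w_1}=\frac{H\Xi'\Xi H}{m}+o_P(1).$$
The nonzero eigenvalues of $H\Xi'\Xi H/m$ converge to those of $\mathrm{Cov}\,\xi$. By the Davis–Kahan theorem [8], the first $r$ right singular vectors of $Z$ approach those of $\Xi H$, up to sign. The identity map is also a $(D,\ell)$-perturbation, and for it $Z=XH$. Comparing the two conclusions proves the theorem. ∎

A weaker conclusion needs no model for the data.

**Proposition 1.** *Let $D<2$, let $X$ be any dataset on $\mathbb S$, and let $M$ be a uniformly random orthogonal matrix. Form $Z$ from the release of $MX$ under a $(D,\ell)$-perturbation. For large $n$ and every unit vector $a\in\mathbb R^m$,*
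$$\big(\mathbb E\|Za\|^2\big)^{1/2}\ge c\|XHa\|-C\sqrt m\,e^{-\ell/2}.$$

*Proof.* Let $L_0=n\,\mathbb E_x[F(x)x']$ for uniform $x\in\mathbb S$, and put $R(x)=F(x)-L_0x$. Then $\mathbb E_x\langle R(x),L_0x\rangle=0$. Since $F$ depends only on direction, $L=(\mathbb E\|z\|)L_0$. Hence $\|L_0\|_F^2/n\ge w_1$.

For fixed $x\in\mathbb S$ and $v\in\mathbb R^n$ we have $\mathbb E[Mv\mid Mx]=\langle x,v\rangle Mx$. Therefore $\mathbb E_M\langle R(Mx),L_0Mv\rangle=0$, and
$$\mathbb E_M\Big\|\sum_i(Ha)_iF(Mx_i)\Big\|^2\ge\mathbb E_M\|L_0MXHa\|^2\ge w_1\|XHa\|^2.$$
Lemma 2 and (10), whose proof does not use the factor model, finish the argument. ∎

## 4 A Matching Remedy

Throughout this section we assume the hypotheses of Theorem 1(b). They imply
$$\alpha:=\ell\,(\lambda+n^{-1/2})^j\to0.$$

### 4.1 Perturbation Technique

Since $D>D_j$, we can fix $\epsilon\in(0,1/2)$ with
$$(1+\epsilon)^2(j+\epsilon)\le(1-\epsilon)^3c_jD^2.$$
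In case (I), let $\phi(x)=x^{\otimes j}$ and $\delta=0$. In case (II), let $J=\lceil\log m+\sqrt n\rceil$, $\delta=\epsilon/J$, and
$$\phi(x)=\big(\sqrt{1-\delta}\;x^{\otimes j},\ \sqrt\delta\;x^{\otimes J}\big).$$
The small second block keeps part of the key unknown even after very many records are released.

Let $N=\lceil C_1\ell\rceil$ for a sufficiently large constant $C_1$. The owner draws a secret matrix $A$ with $N$ rows and independent $N(0,1)$ entries, and releases
$$T(x)=\frac{A\phi(x)}{\sqrt{(1-\epsilon)^3c_jN}}.$$
The matrix $A$ need not be formed. The coordinates of $T$ are independent Gaussian processes with an explicit covariance, so a release can be sampled by factoring one $m\times m$ matrix.

**Lemma 5.** *$T$ is a $(D,\ell)$-perturbation. If $\ell=n$, then with probability at least $1-e^{-n}$ it preserves all distances within $D$ simultaneously.*

*Proof.* For $x\ne\tilde x$ and $t=\langle x,\tilde x\rangle$,
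$$\frac{\|\phi(x)-\phi(\tilde x)\|^2}{\|x-\tilde x\|^2}=(1-\delta)\psi_j(t)+\delta\psi_J(t)\in\big[(1-\epsilon)c_j,\ j+\epsilon\big],\tag{11}$$
because $0\le\psi_J\le J$ on $[-1,1]$. (The second term is absent in case (I).) By the choice of $\epsilon$, it suffices that $\big|\|Av\|-\sqrt N\big|\le\epsilon\sqrt N$ for the unit vector $v$ in the direction of $\phi(x)-\phi(\tilde x)$.

We use Gordon's theorem [9]. Let $\mathcal V$ be a set of unit vectors, and let $\omega=\mathbb E\sup_{v\in\mathcal V}\langle a,v\rangle$ for a standard Gaussian vector $a$. Then, with probability at least $1-2e^{-u^2/2}$,
$$\sup_{v\in\mathcal V}\big|\|Av\|-\sqrt N\big|\le\omega+u+1.$$
A single vector has $\omega=0$, and $u=\sqrt{2\ell+2}$ gives the first claim.

If $\ell=n$, we are in case (I). Let $\mathcal V$ contain the directions of all the differences. By (11) and the identity
$$x^{\otimes j}-\tilde x^{\otimes j}=\sum_{k=1}^jx^{\otimes(k-1)}\otimes(x-\tilde x)\otimes\tilde x^{\otimes(j-k)},$$
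each $v\in\mathcal V$ is a sum of $j$ product tensors, each of norm at most $c_j^{-1/2}$. The supremum of a $j$-linear form over unit vectors is at most twice its maximum absolute value over a product of $1/(2j)$-nets. That product has at most $(4j+1)^{jn}$ points. Hence $\omega=O(\sqrt n)$, which gives the second claim. ∎

The map is more accurate for ranking than its distortion suggests. Up to a common scale and a factor $1\pm O(\epsilon)$, it sends a distance $d$ to $\sqrt{2-2(1-d^2/2)^j}$. This function is strictly increasing on $[0,2]$ and asymptotic to $\sqrt j\,d$ at zero. So for any fixed $\eta>0$, a small enough $\epsilon$ preserves the order of any two distances whose ratio is at least $1+\eta$, with probability at least $1-2e^{-\ell}$.

### 4.2 Probability of Privacy Breach

**Theorem 4.** *Assume the hypotheses of Theorem 1(b). Let $x_1,\ldots,x_{m-1}\in\mathbb S$ be arbitrary, and let $(x,h)$ be independent of $A$ with $x$ $\lambda$-diffuse. The law of*
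$$\big(h,\ A\phi(x_1),\ldots,A\phi(x_{m-1}),\ A\phi(x)\big)$$
*changes by $o(1)$ in total variation when the last entry is replaced by an independent $N(0,I_N)$ vector. The bound is uniform in the points $x_i$ and the law of $(x,h)$.*

*Proof.* Let $\Pi$ be the orthogonal projection onto the span of $\phi(x_1),\ldots,\phi(x_{m-1})$. Let $\tilde x$ be an independent copy of $x$, and set
$$t=\langle x,\tilde x\rangle,\qquad s=\langle\Pi\phi(x),\Pi\phi(\tilde x)\rangle,\qquad\kappa=\frac1{2e^2K^2}.$$
Since $N=O(n)$, we can fix a constant $s_0\in(0,1/2]$ with $2^{j+2}Ns_0^{1/3}\le\kappa n$.

*Step 1: the known records leave part of the image undetermined.* Define
$$\mathcal G=\{x:\|\Pi\phi(x)\|^2\le\beta\},$$
with $\beta=s_0$ in case (I) and $\beta=1-\delta/2$ in case (II). We claim that $\Pr[x\notin\mathcal G]\to0$.

For any orthogonal projection $\Pi_k$ of rank at most $m$ on $k$-fold tensors, the Cauchy–Schwarz inequality gives
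$$\mathbb E\|\Pi_kx^{\otimes k}\|^2\le\sqrt m\,\big\|\mathbb E\,x^{\otimes k}(x^{\otimes k})'\big\|_F=\sqrt{m\,\mathbb Et^{2k}}\le\sqrt m\,\big(\lambda+K\sqrt{2k/n}\big)^k.\tag{12}$$
In case (I), take $k=j$. The right side is $O(\alpha)$, and the claim follows from Markov's inequality.

In case (II), let $\Pi_J$ project onto the span of the $x_i^{\otimes J}$. The range of $\Pi$ lies in the sum of the whole first block and the range of $\Pi_J$. Hence
$$\|\Pi\phi(x)\|^2\le1-\delta+\delta\|\Pi_Jx^{\otimes J}\|^2.$$
Since $\lambda\to0$ and $J=o(n)$, the right side of (12) for $k=J$ is eventually at most $\sqrt m\,e^{-J}\to0$. The claim follows again.

*Step 2: a second moment formula.* Let the columns of $U$ be an orthonormal basis of the range of $\Pi$. The matrix $AU$ determines every $A\phi(x_i)$, so it suffices to study $(h,AU,A\phi(x))$. Let $\mathbb Q$ be the law under which all entries of the last two components are independent standard Gaussians.

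Fix $x\in\mathcal G$ and put $v=U'\phi(x)$, so that $\|v\|<1$. Each row of $(AU,A\phi(x))$ consists of a standard Gaussian vector $a$ and a standard Gaussian scalar $y$, jointly Gaussian with cross-covariance $v$. By Mehler's expansion, its density relative to the independent law is
$$\sum_{k\ge0}\|v\|^k\,\mathrm{He}_k(y)\,\mathrm{He}_k(\langle a,\hat v\rangle),$$
where the $\mathrm{He}_k$ are the orthonormal Hermite polynomials. (The density is $1$ if $v=0$.) The inner product of two such densities is $\sum_k\langle v,\tilde v\rangle^k$. The $N$ rows are independent, so the full density $\mathcal L_x$ satisfies
$$\mathbb E_{\mathbb Q}\big[(\mathcal L_x-1)(\mathcal L_{\tilde x}-1)\big]=(1-s)^{-N}-1.$$
Define
$$\chi=\mathbb E\big[\mathbf 1\{x,\tilde x\in\mathcal G\}\,|(1-s)^{-N}-1|\big].$$
For each $b\in\{0,1\}$, the function $\mathbb E_{x,h}[\mathbf 1\{h=b,\,x\in\mathcal G\}(\mathcal L_x-1)]$ has squared $L^2(\mathbb Q)$ norm at most $\chi$. The total variation distance in the theorem is therefore at most $\Pr[x\notin\mathcal G]+\sqrt\chi$. It remains to show that $\chi\to0$.

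*Step 3: tails of $s$.* Projection cannot increase the moments of the inner product. For even $k$,
$$\mathbb Es^k=\big\|\Pi^{\otimes k}\,\mathbb E\phi(x)^{\otimes k}\big\|^2\le\big\|\mathbb E\phi(x)^{\otimes k}\big\|^2=\mathbb E\langle\phi(x),\phi(\tilde x)\rangle^k\le\mathbb E|t|^{jk}.\tag{13}$$
Thus $|s|^{1/j}$ has $L^q$ norm at most $\lambda+K\sqrt{q/n}$ whenever $q$ is a positive multiple of $2j$.

Let $u=\max(|s|^{1/j}-e\lambda,\,0)$. For $\tau>0$, apply Markov's inequality with the largest such $q$ not exceeding $n\tau^2/(eK)^2$. This gives
$$\Pr[u>\tau]\le e^{2j-2\kappa n\tau^2},\qquad\text{and hence}\qquad\mathbb Ee^{\kappa nu^2}\le1+e^{2j}.\tag{14}$$
If no such $q$ exists, the tail bound is trivial.

*Step 4: the range $|s|\le s_0$.* If $j\ge3$, then $u^j\le s_0^{1/3}u^2$ in this range, so
$$4N|s|\le2^{j+2}N\big((e\lambda)^j+u^j\big)\le o(1)+\kappa nu^2.$$
If $j=1$, then $N=o(\sqrt n)$ gives the same bound:
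$$4N|s|\le4eN\lambda+\frac{4N^2}{\kappa n}+\kappa nu^2=o(1)+\kappa nu^2.$$
In both cases (14) shows that $\mathbb E[e^{4N|s|};\,|s|\le s_0]\le C$.

For $|s|\le1/2$ we have $|(1-s)^{-N}-1|\le2N|s|e^{2N|s|}$. By the Cauchy–Schwarz inequality and (13), this range contributes at most $CN(\mathbb Es^2)^{1/2}=O(\alpha)$ to $\chi$.

*Step 5: the range $|s|>s_0$.* For $x,\tilde x\in\mathcal G$ we have $|s|\le\beta$, so this range is empty in case (I). In case (II) the integrand is at most $(2/\delta)^N$, and $u>s_0^{1/j}/2$ for large $n$. By (14), the contribution is at most
$$(2J/\epsilon)^Ne^{2j-cn}=\exp\big(O(\ell\log n)-cn\big)\to0.$$
Hence $\chi\to0$. ∎

*Proof of Theorem 1(b).* Lemma 5 gives the accuracy claims. For privacy, condition on the $m-1$ other records and their attributes, which are independent of the target. By Theorem 4, the joint law of $h$ and the attacker's view is within $o(1)$ of a law under which the two are independent. Under that law, no guess does better than the more frequent value of $h$. ∎

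## 5 Related Work

**Multiplicative perturbation:** Rotations were proposed in [2, 3] and random projections in [10]. The known sample attack and the question studied here come from [1]. Further attacks on linear maps appear in [11, 12]. Bhaduri *et al.* [13] study particular random nonlinear distortions, and Kenthapadi *et al.* [14] obtain differential privacy by adding noise to a projection. These works analyze specified families of maps. We know of no earlier bound for the known sample attack that covers all nonlinear data-independent maps of a given distortion.

**Secure similarity search:** Boufounos and Rane [15] and Riazi *et al.* [16] reduce leakage by flattening the similarity between distant records. The latter raise a collision probability to a power, which is the closest precursor of our remedy. Their guarantees bound the mutual information between the hashes of a pair of records. Fuchsbauer *et al.* [17] study encryption that approximately preserves distance comparisons. Our privacy goal is a form of entropic security, which Dodis and Smith [18] achieved for error-correcting sketches. Theorem 1 combines such a guarantee with a multiplicative bound on every distance, and shows that the resulting exponent cannot be improved.

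**Tensor features and Gaussian projections:** Random projections of tensor powers are standard in kernel approximation [19, 20], and we claim no novelty for that device. Reeves [21] uses two independent copies of the input to show that a Gaussian projection is nearly Gaussian given the matrix. Step 2 of Theorem 4 follows this idea, but conditions on only part of the matrix.

**Nonlinear spiked models:** The lowest nonvanishing degree of a nonlinearity is known to govern the detectability of a spike under entrywise transformations [22, 23]. Wang *et al.* [24] follow spikes through random neural networks. In those works the nonlinearity is given. Here the owner chooses it, and Lemmas 2 and 3 derive its degree and its concentration from the distance guarantee alone. Comparing a noise stability series at two correlations, as in Lemma 2, is the method of O'Donnell, Wu and Zhou [25] for locality-sensitive hashing. Our exact thresholds come from taking one of the two correlations negative.

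## 6 Conclusions

We studied whether a data-independent map that preserves distances with high probability can defeat the known sample attack. In the ranges of Theorem 1, the critical strength of population structure is $\ell^{-1/j}$, where $j$ is the largest odd integer with $D_j<D$. Trimmed PCA attains this exponent for the attacker, and a projected tensor power attains it for the owner. In particular, nonlinearity does not improve the exponent below distortion 2.

Several cases remain open. We do not treat $D=D_j$ exactly. Our remedy is not analyzed for $j=1$ with $\ell$ of order $\sqrt n$ or more, or for releases that satisfy neither (I) nor (II). Finally, the attack uses the independence of the map from the population's loadings. An owner who tailors the map to a known distribution is outside Theorem 1(a), and we do not know how much more she can hide.
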